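# Accelerated Message Passing for MAP Inference at Nearly Linear Cost per Message

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) inference in a pairwise Markov random field is commonly relaxed to a linear program over the local polytope and solved by message passing. For a model with $m$ edges, $d$ labels and costs $C$, let $\rho=m\|C\|_\infty/\epsilon$. Lee, Pacchiano, Bartlett and Jordan showed that accelerated message passing finds an expected $\epsilon$-optimal point in $\widetilde O(m^{5/2}d^2\rho^2)$ updates, each of which reads a $d\times d$ table. Techniques based on area convexity lead to $\widetilde O(md^2\rho)$ operations in total. We give a message passing algorithm that needs only
$$\widetilde O(md^2+md\rho)$$
operations, on every graph and for arbitrary cost tables. It runs for $\widetilde O(\rho)$ rounds, yet it consults a table entry only polylogarithmically many times on average. The running time is nearly linear in the input size whenever $\rho\le d$, and the number of rounds is optimal for local algorithms up to logarithmic factors. When the relaxation is tight with a unique solution, we also obtain a faster guarantee for recovering the MAP assignment.

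## 1 Introduction

A pairwise graphical model describes a distribution over many discrete variables through costs on the vertices and edges of a graph. Finding its most likely configuration, known as MAP inference, is NP-hard. A standard approach replaces configurations by vertex and edge marginals that only have to agree locally (Wainwright and Jordan, 2008). The resulting linear program (LP) is large, so it is usually solved by algorithms in which neighbors exchange vectors indexed by the labels.

Lee et al. (2020) gave a guarantee for accelerated algorithms of this kind on the unregularized LP. Their main result, Theorem 2, states that on a graph with $n$ vertices and $m$ edges,
$$O\big(m^{3/2}d^2(m+n)^3\|C\|_\infty^2\,\epsilon^{-2}\log d\big)$$
iterations produce a feasible point with expected error at most $\epsilon$.

Both the number of iterations and the cost of an iteration leave room for improvement. A message has $d$ entries, but computing it takes $d^2$ operations. First-order methods developed for optimal transport reduce the number of iterations, but they still read every table in every round. Their running time is therefore the product of the input size and the inverse accuracy. In this paper we show that the tables need to be paid for only once, up to logarithmic factors.

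### 1.1 Related Work

**MAP Inference.** Block-coordinate methods on the dual LP (Kolmogorov, 2006; Werner, 2007) can stop at suboptimal points. Smoothing removes this defect. Rates for smoothed objectives were obtained by Jojic et al. (2010) and Meshi et al. (2012), and Lee et al. (2020) is our starting point.

Messages can be computed in $O(d)$ time for special tables, such as Potts or truncated linear costs (Felzenszwalb and Huttenlocher, 2006). Stochastic belief propagation (Noorshams and Wainwright, 2013) also has $O(d)$-time updates, but it approximates sum-product fixed points and does not solve the LP.

The local polytope LP is as hard as general linear programming, already with three labels (Průša and Werner, 2015). No reduction to minimum-cost flow, which can be solved in almost linear time (Chen et al., 2022), is known.

**Accelerating Regularized Linear Programs.** Sherman (2017) introduced area convexity to obtain $1/\epsilon$ rates in $\ell_\infty$ geometry; see also Jambulapati and Tian (2023). It was applied to optimal transport by Jambulapati et al. (2019) and to Wasserstein barycenters by Dvinskikh and Tiapkin (2021). The same technique applies to the local polytope and gives $\widetilde O(md^2\rho)$ operations. We do not know a reference that writes out this adaptation, but we regard it as the bound to beat. Chen et al. (2025) combine area convexity with fast flow solvers for coupled flow problems, again paying for the whole input in each iteration.

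From this line of work we take the $\ell_1$-penalized formulation and the idea of box-constrained steps in a diagonal norm that follows the marginals. Our step is an optimistic dual averaging step (Nesterov, 2007; Rakhlin and Sridharan, 2013), with a growing diagonal regularizer as in Duchi et al. (2011).

**Expanders in Optimization.** The closest technical precedent is van den Brand et al. (2020), who solve a single transport problem in $\widetilde O(d^2)$ time by an interior point method. They group constraints of similar weight into expanders and detect large changes by looking at vertices, and we borrow this idea. Their method relies on Laplacian linear systems, a structure that is lost when transport problems are coupled along a general graph. Li (2026) uses reweighting and dynamic sparsification to separate the input size from the number of augmentations in maximum flow.

We use the expander algorithms of Saranurak and Wang (2019) as black boxes. Our rebuilding schedule follows Bentley and Saxe (1980) and Bernstein et al. (2022).

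### 1.2 Contributions

We ask whether message passing can converge at the accelerated rate while spending time proportional only to the length of its messages. We show that it can, apart from an additive term that is nearly linear in the input size.

| Method | Operations, with $\rho=m\Vert C\Vert_\infty/\epsilon$ |
|---|---|
| Accel-EMP (Lee et al., 2020, Theorem 2) | $\widetilde O(m^{5/2}d^4\rho^2)$ |
| Area convexity, adapted to the local polytope | $\widetilde O(md^2\rho)$ |
| **Theorem 1** | $\widetilde O(md^2+md\rho)$ |

Up to logarithms, the gain over the second line is a factor $\min(d,\rho)$. Our guarantee holds with high probability and comes with a dual certificate.

The new ingredient is a quadratic model of the smoothed dual that is deliberately too stiff. Discarding an outdated piece of the model releases energy. This energy pays both for rebuilding the piece and for the growth of the regularizer.

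Our algorithm differs from that of Lee et al., since it takes momentum steps and does not minimize exactly over blocks. The hidden powers of the logarithm are large, and we make no claim about practical performance.

### 1.3 Notation

The graph $G=(V,E)$ has $n$ vertices, $m$ edges and no isolated vertex, so $n\le 2m$. The set of edges at vertex $i$ is $N_i$. The label set $\chi$ has size $d\ge2$. We write $\Sigma^d$ for the probability simplex and $\mathcal U_d(p,q)$ for the set of couplings of $p$ and $q$. Unit vectors are $\mathbf e_j$, and $u_+=\max(u,0)$. The total cost scale is
$$\Gamma=\sum_{i\in V}\|C_i\|_\infty+\sum_{e\in E}\|C_e\|_\infty\le 3m\|C\|_\infty .$$
The notation $\widetilde O$ hides fixed powers of $\log(md\Gamma/\epsilon)$. Real arithmetic, $\exp$ and $\ln$ have unit cost.

## 2 Smoothing Methods for MAP Inference

The proofs for this section are in Appendix A.

### 2.1 The Relaxation and Its Penalized Form

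The MAP problem is to minimize $\sum_i C_i(x_i)+\sum_e C_e(x_e)$ over $x\in\chi^V$. Its relaxation is
$$\text{minimize }\langle C,\mu\rangle\quad\text{over}\quad \mathbb L_2=\{\mu:\ \mu_i\in\Sigma^d,\ \ \mu_e\in\mathcal U_d(\mu_i,\mu_{i'})\text{ for }e=ii'\}.\tag{P}$$
A point of $\mathbb L_2$ is *$\epsilon$-optimal* if its cost is within $\epsilon$ of the minimum. We allow parallel edges. An instance is *normalized* if $C_i=0$ and $0\le C_e\le1$ for all $i$ and $e$.

**Lemma 1.** *In $O(md^2)$ time, an instance with $\Gamma>0$ can be turned into a normalized one with at most $2m$ edges, each a copy of an original edge. Feasible points can be mapped in both directions in $O(md^2)$ time. Under these maps, the original cost is a constant plus $2\Gamma/m$ times the normalized cost.*

Until the proof of Theorem 1 we consider a normalized instance, which we write in matrix form. Orient each edge $e=(i,i')$ and put $s_{e,i}=1$ and $s_{e,i'}=-1$. The matrix $A$ has a column $(e,i,x)$ for each edge, endpoint and label, and a column $i$ for each vertex. Its rows $a_r$ and their costs $b_r$ are of two kinds:

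- An *edge row* $r=(e,x,y)$ has $a_r=\mathbf e_{(e,i,x)}-\mathbf e_{(e,i',y)}$ and $b_r=C_e(x,y)$.
- A *vertex row* $r=(i,x)$ has $a_r=\mathbf e_i-|N_i|^{-1}\sum_{e\in N_i}s_{e,i}\mathbf e_{(e,i,x)}$ and $b_r=0$.

Put $R=3md^2$ and $c=d^2\sum_i|N_i|\mathbf e_i$. There are at most $R$ rows, and $\|a_r\|_1=2$ for each of them. Under the substitution
$$\pi_{(e,x,y)}=d^2\mu_e(x,y),\qquad \pi_{(i,x)}=d^2|N_i|\mu_i(x),\tag{1}$$
the polytope $\mathbb L_2$ becomes $\{\pi\ge0:A^\top\pi=c\}$. Let $\pi^*$ correspond to an optimal point, and put $F^*=\langle b,\pi^*\rangle$. Then $\|\pi^*\|_1=R$ and $0\le F^*\le R$.

We will minimize the penalized objective
$$F(\pi)=\langle b,\pi\rangle+\|A^\top\pi-c\|_1 .$$
The rounding procedure of Altschuler et al. (2017) shows that this loses nothing.

**Proposition 1.** *From any $\pi\ge0$ one can compute, in $O(md^2)$ time, a point $\widehat\mu\in\mathbb L_2$ with $d^2\langle C,\widehat\mu\rangle\le F(\pi)$. In particular, $F(\pi)\ge F^*$.*

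For every vector $z$ we have $\langle c,z\rangle=F^*+\langle\pi^*,Az-b\rangle$. Hence $z$ certifies the lower bound
$$\mathrm{LB}(z):=\langle c,z\rangle-R\max_r\big(\langle a_r,z\rangle-b_r\big)_+\le F^*.\tag{2}$$

### 2.2 Smooth Approximations

We write a dual point as $z=\lambda/\tau$, where $\tau$ is an inverse temperature. The scaled violations $u=A\lambda-\tau b$ are penalized by
$$\Psi(u)=\sum_r\psi(u_r),\qquad \psi(u)=\begin{cases}\exp(u)-1,&u\ge0,\\-\ln(1-u),&u\le0.\end{cases}$$
The exponential branch is the one that entropy regularization produces. The logarithmic branch keeps the weight $\psi'(u_r)$ of a very slack row stable until its slack changes by a constant factor.

The function $\psi$ is convex and twice continuously differentiable. It satisfies
$$\psi''=\min\big(\psi',(\psi')^2\big),\qquad 1/\psi'(u)\ge1-u .$$
We also define $\omega(u)=\exp(u_+)=\max(1,\psi'(u))$.

### 2.3 Expanders

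A set $B$ of edge rows belonging to one edge of $G$ is itself a bipartite graph, in which each row joins its two columns. Let $\deg_B(j)$ be the degree of column $j$, and let $\mathrm{vol}_B(U)=\sum_{j\in U}\deg_B(j)$. We call $B$ a *$\varphi$-expander* if every set $U$ of columns is joined to its complement by at least $\varphi\min(\mathrm{vol}_B(U),\mathrm{vol}_B(U^c))$ rows.

For a target relative accuracy $\alpha\in(0,1]$, fix
$$\ell=\lceil\ell_0\ln(R/\alpha)\rceil,\quad \varphi=\ell^{-7},\quad \delta=\frac{\varphi^2}{\ell^{6}},\quad h=\frac{\delta\varphi}{\ell},\quad K=\Big\lceil\frac{3\ell}{\alpha h}\Big\rceil .\tag{3}$$
Here $\ell_0$ is a sufficiently large absolute constant. Thus $\ell\ge\log_2(100RK)$, and $\ell$ exceeds every absolute constant needed below.

**Lemma 2** (Decomposition). *Given $s$ rows of one edge, a randomized algorithm partitions them into $\varphi$-expanders in time $s\,\ell^{O(1)}$, so that each column is touched by at most $\ell$ parts. It fails with probability at most $\exp(-2\ell)$.*

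**Lemma 3** (Pruning; Saranurak and Wang, 2019, Theorem 1.3). *Suppose that at most $\varphi s/10$ rows are deleted one at a time from a $\varphi$-expander with $s$ rows. A deterministic algorithm maintains a growing set $P$ of columns with the following properties. After $i$ deletions, $\mathrm{vol}(P)\le8i/\varphi$, and the undeleted rows that do not touch $P$ form a $\varphi/6$-expander. The total time for $i$ deletions is $O(i\varphi^{-2}\log s)$.*

## 3 Accelerating Message Passing with Lazy Models

At time $k$ the algorithm holds a vector $\lambda^k$. We put
$$\tau_k=1+kh,\qquad u^k=A\lambda^k-\tau_kb .$$
Round $k$ leads from time $k$ to time $k+1$. The exact gradient $\sum_r\psi'(u^k_r)a_r$ costs $\Theta(md^2)$ operations, so we replace it by the gradient of a model. For this purpose the rows are always partitioned into bundles.

**Definition 1** (Bundle). A bundle $B$ created at time $k_B$ is either a single vertex row or a $\varphi$-expander of rows of one edge. We write $\lambda^B,\tau_B,u^B$ for the values of $\lambda,\tau,u$ at time $k_B$. We require that, for some integer power of two $w_B$,
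$$w_B\le\psi'(u^B_r)<2w_B\qquad\text{for all }r\in B.$$
The *range*, *stiffness* and *price* of $B$ are
$$\sigma_B=\max(1,1/w_B),\qquad\kappa_B=w_B/\sigma_B,\qquad\omega_B=\max(1,w_B)=w_B\sigma_B=\kappa_B\sigma_B^2 .$$
Rows may leave a bundle but never join it. We write $B^\circ$ for its initial rows and $B^k$ for its rows during round $k$.

The *displacement* of $B$ is $D_B^k=\lambda^k-(\tau_k/\tau_B)\lambda^B$. Since $b=(A\lambda^B-u^B)/\tau_B$, we have
$$u_r^k-u_r^B=\langle a_r,D_B^k\rangle+(\tau_k/\tau_B-1)\,u_r^B.\tag{4}$$

Let $D$ be a vector indexed by columns. In a bundle of edge rows, let $\bar D$ be the mean of the entries $D_j$, weighted by the current degrees $\deg_B(j)$. An edge row with columns $j,j'$ has two *stretches*, $D_j-\bar D$ and $D_{j'}-\bar D$. A vertex row has the single stretch $\langle a_r,D\rangle/\sqrt2$. Let $\xi_r(D)$ be the sum of the squared stretches of row $r$, and define
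$$W_B(D)=17\kappa_B\sum_{r\in B}\xi_r(D),\qquad G_B(D)=\sum_{r\in B}\psi'(u_r^B)\,a_r+\nabla W_B(D).$$
A superscript $k$ on $W_B$ or $G_B$ refers to the row set $B^k$.

The function $W_B$ is a positive semidefinite quadratic form. For a vertex row, its gradient is $17\kappa_B\langle a_r,D\rangle a_r$. For a bundle of edge rows,
$$\nabla W_B(D)_j=34\kappa_B\deg_B(j)(D_j-\bar D).\tag{5}$$
If the first sum in $G_B$ is stored, evaluating $G_B$ therefore takes time proportional to the number of columns of $B$.

We use three properties of these forms:

- **(W1)** $\langle a_r,D\rangle^2\le2\xi_r(D)$.
- **(W2)** Removing row $r$ lowers $W_B(D)$ by at least $17\kappa_B\xi_r(D)$.
- **(W3)** $W_B(D)\le17\kappa_B\sum_{r\in B}\sum_j|a_{rj}|D_j^2$.

For edge rows, (W1) is the inequality $(p-q)^2\le2p^2+2q^2$. The other two hold because $\bar D$ minimizes $\sum_j\deg_B(j)(D_j-\theta)^2$ over $\theta$. For a vertex row, (W1) and (W2) are equalities, and (W3) is the Cauchy–Schwarz inequality with $\|a_r\|_1=2$.

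Algorithm 1 also keeps a momentum vector $p$ and a vector $M$ of diagonal weights. Division by $M$ is coordinatewise, and $\mathrm{clip}$ truncates each coordinate to $[-1,1]$.

> **Algorithm 1: Lazy-MP$(\alpha)$**
>
> 1. Set $\lambda^0=p^0=M=0$. Apply step 4 of Repair to all rows at time $0$.
> 2. For $k=0,\dots,K-1$:
>    - $g^k=\sum_BG_B^k(D_B^k)$
>    - $v^k=\mathrm{clip}\big((p^k+h(c-g^k))/M\big)$
>    - $\lambda^{k+1}=\lambda^k+hv^k$
>    - $\bar g^k=\sum_BG_B^k(D_B^{k+1})$
>    - $p^{k+1}=p^k+h(c-\bar g^k)$
>    - If $k+1<K$, call Repair$(k+1)$.
> 3. Return $\widehat z=\lambda^K/\tau_K$ and the vector $\widehat\pi=\pi^K$ defined in (7) below.

For $k\ge1$, let $\mathrm{low}(k)$ be the largest power of two that divides $k$.

> **Algorithm 2: Repair$(k)$**
>
> 1. *Reset.* Let $k'$ be the time of the last reset, counting time $0$ as a reset. If $\tau_k\ge(1+\delta)\tau_{k'}$, empty every bundle.
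> 2. *Expiry.* Empty every bundle with $k_B>0$ and $k=k_B+\mathrm{low}(k_B)$.
> 3. *Eviction.* While some bundle $B$ has a row with a stretch at $D_B^k$ larger than $\delta\sigma_B$ in absolute value:
>    - Remove that row and call it *broken*.
>    - If more than $\varphi|B^\circ|/40$ rows of $B$ have now been broken, empty $B$.
>    - Otherwise pass the deletion to Lemma 3 and remove the rows that touch $P$.
> 4. *Building.* Make each removed vertex row a new bundle. Group the removed edge rows by their edge and by $\lfloor\log_2\psi'(u_r^k)\rfloor$, and split each group into new bundles by Lemma 2. For each new bundle $B$ and each column $j$, add $34h^2\kappa_B\sum_{r\in B}|a_{rj}|$ to $M_j$.

We write $M^k$ for the value of $M$ in round $k$. It is positive and nondecreasing in $k$.

All rows removed in step 3 are called *evicted*. By Lemma 3, $i$ broken rows cause at most $9i/\varphi$ evictions, unless step 3 empties the bundle, in which case $|B^\circ|<40i/\varphi$. This gives two facts:

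- **(E1)** A bundle has at most $40/\varphi$ times as many evicted rows as broken rows.
- **(E2)** Every nonempty set $B^k$ of edge rows is a $\varphi/6$-expander with $|B^k|\ge\frac34|B^\circ|$.

## 4 Main Results

**Theorem 1.** *Consider any pairwise model and any $0<\epsilon\le\Gamma$. With probability at least $1-(\epsilon/(md\Gamma))^{10}$, Algorithm 1, combined with Lemma 1 and Proposition 1, returns an $\epsilon$-optimal point of $\mathbb L_2$ and a dual certificate of its accuracy in*
$$\widetilde O\Big(md^2+\frac{md\,\Gamma}{\epsilon}\Big)\ \le\ \widetilde O\Big(md^2+\frac{m^2d\,\|C\|_\infty}{\epsilon}\Big)$$
*operations. It uses $\widetilde O(\Gamma/\epsilon)$ rounds. In each round, a total of $O(m)$ vectors of length $d$ are passed between edges and their endpoints.*

The algorithm thus sends $\widetilde O(m^2\|C\|_\infty/\epsilon)$ messages, compared with $\widetilde O(m^{9/2}d^2\|C\|_\infty^2/\epsilon^2)$ updates in Lee et al. (2020). Apart from the additive term $\widetilde O(md^2)$, each message costs $\widetilde O(d)$ operations.

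The proof has three steps. We first compare the models with $\Psi$ and show that every broken row releases energy. We then analyze the momentum step, whose error is $\frac12\|M\|_1$. Finally we show that the released energy covers both this error and the work of rebuilding.

There are at most $RK$ calls to Lemma 2, so all of them succeed with probability at least $1-\exp(-\ell)$. We assume this from now on. The rest of the argument is deterministic.

Put $X_k=\sum_r\omega(u_r^k)$. Call a time $t\in\{1,\dots,K\}$ *safe* if $X_k\le6R\ell$ for all $k<t$. Time $1$ is safe because $u^0=-b\le0$. In Sections 4.1–4.3 we fix a safe time $t$ and consider the run up to the end of round $t-1$, before Repair$(t)$. For this part of the run, define
$$Y_t=\sum_B\omega_B\cdot\#\{\text{broken rows of }B\},\qquad Q_t=\sum_B\omega_B|B^\circ| .$$
Also put
$$\dot D_B^k=D_B^{k+1}-D_B^k=h\big(v^k-\lambda^B/\tau_B\big),\qquad \mathcal E_k=\sum_BW_B^k(\dot D_B^k).\tag{6}$$

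### 4.1 Approximation Error due to the Models

The first lemma says that a row changes little while it stays in one bundle.

**Lemma 4.** *Let $k<t$, $r\in B^k$ and $k'\in\{k,k+1\}$.*

*(a) We have $\tau_{k'}/\tau_B-1\le2\delta$ and $|u_r^B|\le\ell\sigma_B$.*

*(b) The stretches of $r$ at $D_B^{k'}$, computed in $B^k$, are at most $2\delta\sigma_B$ in absolute value.*

*(c) Every $u$ between $u_r^B$ and $u_r^{k'}$ satisfies*
$$\psi''(u)\le8\kappa_B,\qquad \omega_B/2\le\omega(u)\le\exp(1/\ell)\,\omega(u_r^B).$$

The second lemma says that the quadratic terms can be absorbed into small changes of the row weights. This is the only place where the error analysis uses expansion. For $r\in B^\circ$, let $n_r\ge1$ be the number of rounds $k<t$ with $r\in B^k$. Put
$$y_B=h\sum_{k<t}\nabla W_B^k(D_B^{k+1}).$$

**Lemma 5.** *There is a vector $q$ supported on $B^\circ$ with $A^\top q=y_B$ and $|q_r|\le\ell^{-4}hn_rw_B$ for all $r\in B^\circ$. It can be computed from $y_B$ and $(n_r)$ in time $|B^\circ|\,\ell^{O(1)}$.*

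Both lemmas are proved in Appendix B. We now define the primal iterate by
$$\Pi^B_r=hn_r\psi'(u_r^B)+q_r\quad(r\in B^\circ),\qquad \Pi=\sum_B\Pi^B,\qquad\pi^t=\frac{\Pi}{th}.\tag{7}$$
Lemma 5 gives $\Pi\ge0$ and $A^\top\Pi=h\sum_{k<t}\bar g^k$. Hence $p^t=th\,c-A^\top\Pi$, and
$$\langle b,\Pi\rangle+\|p^t\|_1=th\,F(\pi^t).\tag{8}$$

**Lemma 6.** *We have*
$$\Psi(u^t)+\langle b,\Pi\rangle+\delta^2Y_t+\sum_{k<t}\mathcal E_k\le h\sum_{k<t}\langle\bar g^k,v^k\rangle+R .$$

*Proof.* For the analysis, remove all remaining rows at time $t$, and regard all removals as happening one row at a time.

Fix a bundle $B$. For $r\in B^\circ$, let $u_r'$ be the value of $u_r$ when $r$ leaves $B$. Let $\xi_r'$ be the value of $\xi_r(D_B)$ just before its removal, and put $\beta_r=hn_r/\tau_B$. Taylor's theorem, Lemma 4(c), identity (4) and (W1) give
$$\begin{aligned}\psi(u_r')-\psi(u_r^B)&\le\psi'(u_r^B)(u_r'-u_r^B)+4\kappa_B(u_r'-u_r^B)^2\\&\le h\psi'(u_r^B)\sum_{k:\,r\in B^k}\big(\langle a_r,v^k\rangle-b_r\big)+16\kappa_B\xi_r'+8\kappa_B\beta_r^2(u_r^B)^2.\end{aligned}\tag{9}$$

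The quantity $W_B(D_B)$ is zero when $B$ is created and zero when $B$ is empty. Since $W_B^k$ is a quadratic form, round $k$ changes this quantity by exactly
$$\langle\nabla W_B^k(D_B^{k+1}),\dot D_B^k\rangle-W_B^k(\dot D_B^k).$$
By (W2), the removals lower it by at least $17\kappa_B\sum_r\xi_r'$ in total. Using (6), we obtain
$$17\kappa_B\sum_r\xi_r'+\sum_kW_B^k(\dot D_B^k)\le h\sum_k\langle\nabla W_B^k(D_B^{k+1}),v^k\rangle-\frac{\langle y_B,\lambda^B\rangle}{\tau_B}.\tag{10}$$
Because $y_B=A^\top q$, the last fraction equals $\langle b,q\rangle+\langle q,u^B\rangle/\tau_B$.

Sum (9) over $r$ and add (10). This gives
$$\sum_r\big(\psi(u_r')-\psi(u_r^B)\big)+\langle b,\Pi^B\rangle+\kappa_B\sum_r\xi_r'+\sum_kW_B^k(\dot D_B^k)\le h\sum_k\langle G_B^k(D_B^{k+1}),v^k\rangle+\mathrm{Err}_B,$$
where, by Lemmas 4(a) and 5,
$$\mathrm{Err}_B=\sum_r\Big(8\kappa_B\beta_r^2(u_r^B)^2-\frac{q_ru_r^B}{\tau_B}\Big)\le\big(16\delta\ell^2+\ell^{-3}\big)\,\omega_B\sum_r\beta_r\le2\ell^{-3}\omega_B\sum_r\beta_r .$$

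Now sum over all bundles. The first terms telescope to $\Psi(u^t)-\Psi(u^0)$, and $\Psi(u^0)\le0$. Each broken row has $\kappa_B\xi_r'\ge\kappa_B\delta^2\sigma_B^2=\delta^2\omega_B$, which accounts for the term $\delta^2Y_t$.

It remains to bound the errors. Lemma 4 gives $\sum_B\omega_B|B^k|\le2X_k$, and $\tau_B\ge\tau_{k+1}/2$ whenever $B^k$ is nonempty. Therefore
$$\sum_B\omega_B\sum_r\beta_r=\sum_{k<t}\sum_B\omega_B|B^k|\frac h{\tau_B}\le24R\ell\sum_{k<t}\frac h{\tau_{k+1}}\le24R\ell\ln\tau_K\le24R\ell^2 .$$
It follows that $\sum_B\mathrm{Err}_B\le48R/\ell\le R$. ∎

### 4.2 Fast Convergence of the Momentum Step

**Lemma 7.** *We have*
$$\|p^t\|_1+h\sum_{k<t}\langle\bar g^k,v^k\rangle\le\langle c,\lambda^t\rangle+\tfrac12\|M^{t-1}\|_1+\sum_{k<t}\mathcal E_k .$$

*Proof.* Define
$$\Theta_M(p)=\max_{\|v\|_\infty\le1}\Big(\langle p,v\rangle-\tfrac12\sum_jM_jv_j^2\Big).$$
This function is convex and separable. Its gradient is $\mathrm{clip}(p/M)$, so it is $1/M_j$-smooth in coordinate $j$.

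Let $\widetilde p=p^k+h(c-g^k)$, so that $v^k=\nabla\Theta_{M^k}(\widetilde p)$. Expand around $\widetilde p$, using smoothness for $p^{k+1}$ and convexity for $p^k$. This yields
$$\Theta_{M^k}(p^{k+1})-\Theta_{M^k}(p^k)\le h\langle v^k,c-\bar g^k\rangle+\frac{h^2}2\sum_j\frac{(\bar g_j^k-g_j^k)^2}{M_j^k}.\tag{11}$$

A positive semidefinite quadratic form satisfies $\langle\nabla W(D),y\rangle\le W(D)+W(y)$, because $W(D-y)\ge0$. Together with (W3) and the definition of $M$, this shows that for every $y$,
$$\langle\bar g^k-g^k,y\rangle=\sum_B\langle\nabla W_B^k(\dot D_B^k),y\rangle\le\mathcal E_k+\frac1{2h^2}\sum_jM_j^ky_j^2 .$$
Taking $y=h^2(\bar g^k-g^k)/M^k$ shows that the last term of (11) is at most $\mathcal E_k$.

The function $\Theta_M$ is nonincreasing in $M$, and $\Theta_M(0)=0$. Summing (11) over $k<t$ therefore gives
$$\Theta_{M^{t-1}}(p^t)\le\langle c,\lambda^t\rangle-h\sum_{k<t}\langle\bar g^k,v^k\rangle+\sum_{k<t}\mathcal E_k .$$
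Finally, the choice $v=\mathrm{sign}(p)$ shows that $\Theta_M(p)\ge\|p\|_1-\frac12\|M\|_1$. ∎

### 4.3 Paying for the Repairs

**Lemma 8.** *We have*
$$Q_t\le\frac{360\,\ell}{\varphi}Y_t+\frac{36R\ell^3}{\delta}\qquad\text{and}\qquad\tfrac12\|M^{t-1}\|_1\le\tfrac12\delta^2Y_t+R .$$

*Proof.* Fix a row $r$ and list the bundles that contain it, in order of creation. Cut the list into *chains*, starting a new chain at every reset and after every eviction of $r$. Within a chain, the row moves from one bundle to the next only by expiry.

A bundle created at time $0$ never expires, and $\mathrm{low}(k+\mathrm{low}(k))\ge2\,\mathrm{low}(k)$. So a chain has at most $1+\log_2K\le\ell$ bundles. Suppose that it starts at time $k$. Repeated use of Lemma 4(c) shows that each of its bundles has
$$\omega_B\le\omega(u_r^B)\le3\omega(u_r^k).$$
The chain therefore contributes at most $3\ell\,\omega(u_r^k)$ to $Q_t$.

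The chains that start at a reset at time $k<t$ contribute at most $3\ell X_k\le18R\ell^2$ together. There are at most $1+\ln\tau_K/\ln(1+\delta)\le2\ell/\delta$ resets.

A chain that starts with an eviction from $B$ has $\omega(u_r^k)\le2\exp(1/\ell)\,\omega_B\le3\omega_B$. It contributes at most $9\ell\omega_B$. By (E1), all such chains contribute at most $360\ell Y_t/\varphi$. This proves the first bound.

Since $\|a_r\|_1=2$ and $\kappa_B\le\omega_B$, we have $\frac12\|M^{t-1}\|_1\le34h^2Q_t$. By (3),
$$\frac{h^2\ell}{\varphi}=\delta^2\ell^{-8},\qquad \frac{h^2\ell^3}{\delta}=\delta\varphi^2\ell\le\frac1\ell .$$
The second bound follows because $\ell$ is large. ∎

### 4.4 Completing the Proof

*Proof of Theorem 1.* We first treat a normalized instance.

**Every time is safe.** Let $t$ be safe. Add the inequalities of Lemmas 6 and 7, and apply (8) and Lemma 8. The result is
$$\Psi(u^t)+th\,F(\pi^t)+\tfrac12\delta^2Y_t\le\langle c,\lambda^t\rangle+2R .$$
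On the right, $\langle c,\lambda^t\rangle=\langle\pi^*,u^t\rangle+(1+th)F^*$, and $F^*\le R$.

On the left, $\|\lambda^t\|_\infty\le\tau_t$ implies $|u^t_r|\le3\tau_K$. Since $\psi(u)\ge\omega(u)-1-\ln(1+|u|)$, we get $\Psi(u^t)\ge X_t-R\ell$. Thus
$$X_t-\langle\pi^*,u^t\rangle+th\big(F(\pi^t)-F^*\big)+\tfrac12\delta^2Y_t\le2R\ell.\tag{12}$$

Proposition 1 gives $F(\pi^t)\ge F^*$. Every $u_r^t$ is at most $\ln X_t$, so
$$\langle\pi^*,u^t\rangle\le R\ln X_t\le\tfrac12X_t+R\ln(2R)\le\tfrac12X_t+R\ell .$$
Substituting into (12), we find
$$X_t+\delta^2Y_t\le6R\ell.\tag{13}$$
In particular, $t+1$ is safe if $t<K$. By induction, (12) and (13) hold for $t=K$.

**Accuracy.** By (13), $\max_r(u_r^K)_+\le\ln(6R\ell)\le\ell$. Hence, by (2),
$$0\le\tau_K\big(F^*-\mathrm{LB}(\widehat z)\big)\le-\langle\pi^*,u^K\rangle+R\ell .$$
Combining this with (12) and $\tau_K\ge Kh$ gives
$$F(\widehat\pi)-\mathrm{LB}(\widehat z)\le\frac{3R\ell}{Kh}\le\alpha R.\tag{14}$$

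**Work on rows.** Every price is at least $1$. Lemma 8 and (13) therefore give
$$\sum_B|B^\circ|\le Q_K\le R\,\ell^{O(1)} .$$
A bundle of edge rows stores its adjacency lists. On its own columns it also stores $\lambda^B$, $y_B$, the degrees and the vector $\sum_{r\in B}\psi'(u_r^B)a_r$. Removing a row updates these data in constant time. By Lemmas 2, 3 and 5, building the bundle, pruning it and computing $\Pi^B$ cost $|B^\circ|\,\ell^{O(1)}$. The total over all such bundles is $md^2\ell^{O(1)}$.

**Work per round.** The vertex rows have $O(md)$ nonzero entries altogether. Even rebuilding all of them costs only $O(md)$ per round.

For edge rows, we count the nonempty bundles that touch a given column in round $k$:

- The creation time is $0$ or satisfies $k_B\le k<k_B+\mathrm{low}(k_B)$. It is therefore obtained from $k$ by clearing low-order bits, and takes at most $\ell$ values.
- We have $1/(1+3\tau_K)\le\psi'(u_r^B)\le6R\ell$, so $w_B$ takes $O(\ell)$ values.
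- For given $k_B$ and $w_B$, Lemma 2 puts the column in at most $\ell$ bundles.

Each of the $O(md)$ columns thus lies in $O(\ell^3)$ bundles of edge rows. By (5), computing $g^k$ and $\bar g^k$ and updating all $y_B$ costs $O(md\ell^3)$.

For the eviction step, sort the columns of each bundle by their entry of $D_B^k$. The largest absolute stretch occurs at the first or last column of positive degree. The mean $\bar D$ can be updated in constant time per removed row. Finding the broken rows therefore costs $md\,\ell^{O(1)}$ per round, in addition to the work on rows already counted. The total running time is $(md^2+md/\alpha)\,\ell^{O(1)}$.

**Communication.** Keep each bundle at its edge or vertex. Keep the coordinates $(e,i,\cdot)$ of $\lambda$, $p$ and $M$ at both $e$ and $i$. In each round, $e$ and $i$ only have to exchange their contributions to these coordinates of $g^k$, $\bar g^k$ and $M$.

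**General instances.** Apply Lemma 1, run Algorithm 1 with $\alpha=\epsilon/(12\Gamma)$, and round $\widehat\pi$ by Proposition 1. The normalized instance has $m'\le2m$ edges. By (14), the cost of the rounded point exceeds the lower bound $\mathrm{LB}(\widehat z)/d^2$ by at most $3m'\alpha\le6m\alpha$. In the original instance, this gap becomes at most $12\Gamma\alpha=\epsilon$. The failure probability is at most $\exp(-\ell)\le(\epsilon/(md\Gamma))^{10}$. ∎

## 5 Rounding to Integral Solutions

Suppose that (P) has a unique solution and that this solution is integral, so that it encodes the MAP assignment $x^*$. Let $\Delta>0$ be the difference in cost between the best and the second-best vertex of $\mathbb L_2$.

For constant failure probability, Theorem 3 of Lee et al. (2020) states that $\widetilde O(d^3m^7\deg^2\|C\|_\infty^2/\Delta)$ iterations recover $x^*$, where $\deg$ is the maximum degree of $G$. Our Theorem 1 gives the following bound.

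**Theorem 2.** *Under these assumptions, let $\widehat\mu$ be the output in Theorem 1 for $\epsilon=\Delta/3$. With the probability stated there, $\arg\max_x\widehat\mu_i(x)=x_i^*$ for every vertex $i$. The computation takes $\widetilde O(md^2+md\,\Gamma/\Delta)$ operations.*

*Proof.* Every feasible point has cost in $[-\Gamma,\Gamma]$, so $\epsilon\le\Gamma$ and Theorem 1 applies. Write $\widehat\mu$ as a convex combination of vertices of $\mathbb L_2$. The nonoptimal vertices have total weight at most $\epsilon/\Delta=1/3$. Hence $\widehat\mu_i(x_i^*)\ge2/3$ for all $i$. ∎

## 6 Lower Bounds

Two standard arguments, given in Appendix C, account for the two terms in Theorem 1. In a *local* algorithm, each vertex initially knows $G$, $\Gamma$, $\epsilon$, its own costs and those of its incident edges. It hears from its neighbors once per round and finally outputs its own marginal.

**Proposition 2.** *Fix $d\ge2$, and consider algorithms that return an $\epsilon$-optimal point with probability at least $2/3$.*

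*(a) For every $m$, already at $\epsilon=\Gamma/4$, such an algorithm must read more than $md^2/100$ cost entries in the worst case.*

*(b) For all integers $s,k\ge1$, there are instances with $m=sk$ and $\Gamma/\epsilon=3(k+1)$ on which a local algorithm needs at least $k$ rounds.*

Up to logarithmic factors, Theorem 1 is therefore optimal among all algorithms when $4\le\Gamma/\epsilon\le d$. For $6\le\Gamma/\epsilon\le m$, it is optimal among local algorithms that write a vector of length $d$ on every edge in every round. We do not prove that the term $md\,\Gamma/\epsilon$ is necessary for unrestricted algorithms.

## 7 Conclusion

We have shown that the local polytope relaxation of any pairwise model can be solved to accuracy $\epsilon$ in $\widetilde O(md^2+md\,\Gamma/\epsilon)$ operations by message passing. It remains open whether exact block minimization steps can attain the same bound. It would also be useful to replace the expander subroutines by something simpler, since they cause most of the logarithmic overhead.

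## A Omitted Proofs for Section 2

### A.1 Proof of Lemma 1

For $e=(i,i')$, form the table
$$C_e(x,y)+\frac{C_i(x)}{|N_i|}+\frac{C_{i'}(y)}{|N_{i'}|}$$
and subtract its smallest entry. Call the result $C_e'$. On $\mathbb L_2$, the objective $\sum_e\langle C_e',\mu_e\rangle$ differs from $\langle C,\mu\rangle$ by a constant. Moreover, $\sum_e\|C_e'\|_\infty\le2\Gamma$.

Put $\theta=2\Gamma/m$. Replace $e$ by $k_e=\max(1,\lceil\|C_e'\|_\infty/\theta\rceil)$ parallel copies, each with cost table $C_e'/(k_e\theta)$. The new instance is normalized, and $\sum_ek_e\le m+2\Gamma/\theta=2m$. One map duplicates $\mu_e$ on all copies of $e$, and the other averages over the copies. Both preserve feasibility and relate the costs as claimed. ∎

### A.2 Proof of Proposition 1

Define $\mu$ from $\pi$ by (1), and let $S_{e,i}$ be the marginal of $\mu_e$ at endpoint $i$. Then
$$\frac{F(\pi)}{d^2}=\sum_e\langle C_e,\mu_e\rangle+\sum_{e,\,i\in e}\|S_{e,i}-\mu_i\|_1+\sum_i|N_i|\,\big|\|\mu_i\|_1-1\big| .$$
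Let $\widehat\mu_i=\mu_i/\|\mu_i\|_1$, or any distribution if $\mu_i=0$. Since $\|\widehat\mu_i-\mu_i\|_1=|\|\mu_i\|_1-1|$, the triangle inequality gives
$$\frac{F(\pi)}{d^2}\ge\sum_e\Big(\langle C_e,\mu_e\rangle+\sum_{i\in e}\|S_{e,i}-\widehat\mu_i\|_1\Big).$$

Fix $e=(i,i')$. Scale down each row of the table $\mu_e$ whose sum exceeds its target in $\widehat\mu_i$, so that it meets the target. The remaining mass is at least $1-\|S_{e,i}-\widehat\mu_i\|_1$. Do the same for the columns and $\widehat\mu_{i'}$. This removes at most $\|S_{e,i'}-\widehat\mu_{i'}\|_1$ further mass.

The row and column deficits are now nonnegative, and they have a common total $\zeta\le\sum_{i\in e}\|S_{e,i}-\widehat\mu_i\|_1$. If $\zeta>0$, add their outer product divided by $\zeta$. The result is a table $\widehat\mu_e\in\mathcal U_d(\widehat\mu_i,\widehat\mu_{i'})$. Since $0\le C_e\le1$, its cost is at most $\langle C_e,\mu_e\rangle+\zeta$. ∎

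### A.3 Proof of Lemma 2

We use three known results.

- *Decomposition* (Saranurak and Wang, 2019, Theorem 1.2). Given a graph with $s$ edges and a parameter $\varphi_0$, a randomized algorithm partitions the vertices in time $O(s\log^4s/\varphi_0)$. With high probability, each part induces a $\varphi_0$-expander, and $O(\varphi_0s\log^3s)$ edges join different parts.
- *Cheeger's inequality* (Chung, 1997). Let $\Phi$ be the largest number for which a graph, possibly with parallel edges, is a $\Phi$-expander. Then its spectral gap, the second smallest eigenvalue of its normalized Laplacian, lies in $[\Phi^2/2,\,2\Phi]$.
- *The power method* (Kuczyński and Woźniakowski, 1992). For a positive semidefinite matrix of order $N$, $O(\eta^{-1}\log(N/(\eta\beta)))$ iterations from a random start give a Rayleigh quotient at least $1-\eta$ times the largest eigenvalue, with probability at least $1-\beta$.

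If $s$ is below a suitable absolute constant, make each row its own part. Otherwise run the decomposition with $\varphi_0=\ell^{-3}$. Since $s\le d^2$ and $\ell_0$ is large, with probability at least $1/2$ it returns $\varphi_0$-expanders and cuts at most $s/2$ rows.

To amplify this probability, we test the output. Estimate the spectral gap of each nontrivial part by the power method, applied to the symmetrized lazy walk matrix on the complement of its top eigenvector. An estimate is never below the true gap. After $\ell^{O(1)}$ iterations, it exceeds the gap by more than $\varphi_0^2/4$ with probability at most $\exp(-5\ell)$.

Accept if at most $s/2$ rows are cut and all estimates are at least $\varphi_0^2/2$. By Cheeger's inequality, a correct output is always accepted. If no estimate fails, every accepted part is a $\varphi_0^2/8$-expander, and $\varphi_0^2/8\ge\varphi$.

Make up to $5\ell$ attempts, keep the parts of the first accepted one, and recurse on the cut rows. The recursion has depth $O(\log d)$, and the parts obtained from one accepted attempt share no column. Each column is therefore touched by at most $\ell$ parts. The total failure probability is at most
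$$\ell\big(2^{-5\ell}+5\ell d\exp(-5\ell)\big)\le\exp(-2\ell).\qquad∎$$

## B Omitted Proofs for Section 4

### B.1 Proof of Lemma 4

(a) The bundle was created no earlier than the last reset, so $\tau_k<(1+\delta)\tau_B$. One more round adds $h\le\delta\tau_B$.

If $u_r^B>0$, safety gives $u_r^B\le\ln(6R\ell)\le\ell$. If $u_r^B\le0$, then $|u_r^B|\le1/\psi'(u_r^B)\le1/w_B\le\sigma_B$.

(b) At the start of round $k$, all stretches are at most $\delta\sigma_B$ in absolute value. For an old bundle this follows from the eviction step, and in a new bundle the stretches are zero.

Since $\|\lambda^B\|_\infty\le\tau_B$, equation (6) gives $\|\dot D_B^k\|_\infty\le2h$. A stretch therefore changes by at most $4h\le\delta\sigma_B$ during the round.

(c) By (4), (a) and (b),
$$|u-u_r^B|\le4\delta\sigma_B+2\delta\ell\sigma_B\le\frac{\sigma_B}{8\ell}.$$

Suppose first that $w_B\ge1$. Then $\sigma_B=1$ and $\kappa_B=\omega_B=w_B$. The value $\omega(u)$ is within a factor $\exp(1/(8\ell))$ of $\omega(u_r^B)\in[w_B,2w_B)$. All claims follow, since $\psi''\le\omega$.

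Suppose now that $w_B\le1/2$. Then $\sigma_B=1/w_B\ge2$ and $u_r^B<0$, so $\omega(u_r^B)=\omega_B=1$. Also $1-u_r^B=1/\psi'(u_r^B)>\sigma_B/2$. Consequently
$$1-u\ge\sigma_B\Big(\frac12-\frac1{8\ell}\Big)\ge\max\Big(\frac{3\sigma_B}8,\ 1-\frac1{4\ell}\Big).$$
The first bound in the maximum gives $\psi''(u)\le\psi'(u)^2\le\frac{64}9w_B^2\le8\kappa_B$. The second gives $1\le\omega(u)\le\exp(1/\ell)$. ∎

### B.2 Proof of Lemma 5

Put $\gamma=68\delta hw_B$. For a vertex row, take
$$q_r=17h\kappa_B\sum_{k:\,r\in B^k}\langle a_r,D_B^{k+1}\rangle .$$
Then $A^\top q=y_B$, and Lemma 4(b) gives $|q_r|\le\gamma n_r$, which suffices.

For a bundle of edge rows, consider the multigraph that contains $n_r$ copies of each row $r$. It is the union of the graphs $B^k$ for $k<t$, counted with multiplicity. Let $\mathsf L=\sum_rn_ra_ra_r^\top$ be its Laplacian and $\mathsf D$ its diagonal degree matrix, both restricted to the columns of $B^\circ$. By (5) and Lemma 4(b), the entries of $y_B$ sum to zero, and $\|\mathsf D^{-1}y_B\|_\infty\le\gamma$.

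*The multigraph is a $\varphi/12$-expander.* Given a cut, choose its side $U$ with $\mathrm{vol}_{B^\circ}(U)\le|B^\circ|$. For each nonempty $B^k$, fact (E2) gives
$$\mathrm{vol}_{B^k}(U^c)\ge\tfrac32|B^\circ|-|B^\circ|\ge\tfrac12\mathrm{vol}_{B^k}(U).$$
So at least $(\varphi/12)\,\mathrm{vol}_{B^k}(U)$ rows of $B^k$ cross the cut. Summing over $k$ proves the claim. By Cheeger's inequality, the spectral gap is at least $\varphi^2/288$.

*Routing by a lazy random walk.* Put $T=\lceil576\ell/\varphi^2\rceil$ and
$$y^{(s)}=\big(I-\tfrac12\mathsf L\mathsf D^{-1}\big)^sy_B,\qquad f=\tfrac12\sum_{s<T}\mathsf D^{-1}y^{(s)}.$$
The matrix $I-\frac12\mathsf D^{-1}\mathsf L$ is stochastic, so $\|\mathsf D^{-1}y^{(s)}\|_\infty\le\gamma$ for all $s$. Hence the vector with entries $q_r'=n_r\langle a_r,f\rangle$ satisfies
$$|q_r'|\le T\gamma n_r,\qquad A^\top q'=\mathsf Lf=y_B-y^{(T)}.$$

Let $\mathsf v=\operatorname{tr}\mathsf D\le2d^2K\le\exp(\ell)$. Since the entries of $y_B$ sum to zero, the spectral gap gives
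$$\|y^{(T)}\|_1\le\sqrt{\mathsf v}\,\|\mathsf D^{-1/2}y^{(T)}\|_2\le\mathsf v\gamma\Big(1-\frac{\varphi^2}{576}\Big)^T\le\gamma .$$
The remainder $y^{(T)}$ also sums to zero. We route it exactly along a spanning tree of $B^\circ$, which changes each $q_r'$ by at most $\gamma$.

The resulting vector $q$ satisfies $A^\top q=y_B$ and
$$|q_r|\le(T+1)\gamma n_r=O(\ell^{-5})\,hn_rw_B\le\ell^{-4}hn_rw_B .$$
The computation takes $O(T|B^\circ|)$ operations. ∎

## C Proof of Proposition 2

(a) Take $m$ disjoint edges with zero vertex costs. Each table is all ones, except for a zero at an independent uniformly random position $Z_e$. Then $\Gamma=m$ and the optimal value is $0$. We may assume that every output $\widehat\mu_e$ is a distribution. Success requires $\sum_e\widehat\mu_e(Z_e)\ge3m/4$, so this sum must have expectation at least $m/2$.

Suppose that the algorithm always reads at most $md^2/100$ entries. Call an edge *heavy* if more than $d^2/10$ of its entries are read. At most $m/10$ edges are heavy.

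Fix $e$, the other tables and the random choices of the algorithm. Follow the run in which every read of table $e$ returns $1$, stopping just before $e$ would become heavy. Let $T_e$ be the set of positions of this table that were read. Let $\mu_e'$ be the output if this run finishes, and zero otherwise. Both are independent of $Z_e$, and
$$\widehat\mu_e(Z_e)\le\mathbf 1[e\text{ is heavy}]+\mathbf 1[Z_e\in T_e]+\mu_e'(Z_e).$$
Taking expectations and summing over $e$ gives at most $m/10+m/10+m/d^2<m/2$, a contradiction.

(b) Take $s$ disjoint paths with $k$ edges each, and edge costs $\mathbf 1[x\ne y]$. Choose $x^*$ from two fixed labels. The first vertex of each path has cost $\mathbf 1[x\ne x^*]$, and all other vertex costs are zero. Then $\Gamma=s(k+1)$ and the optimal value is $0$. Put $\epsilon=s/3$.

An edge $ii'$ costs at least $|\mu_i(x^*)-\mu_{i'}(x^*)|$. A path therefore costs at least $1-\mu_{\mathrm{last}}(x^*)$, where $\mu_{\mathrm{last}}$ is the marginal of its last vertex. So in an $\epsilon$-optimal point, the last vertices put total mass at least $2s/3$ on $x^*$.

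This cannot hold for both candidate labels at once. After fewer than $k$ rounds, the joint distribution of the outputs of the last vertices does not depend on $x^*$. For one of the two choices, the algorithm therefore succeeds with probability at most $1/2$. ∎
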